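# Gradient Dominance in the Linear Quadratic Regulator for Every Initial Covariance: Sharp Constants in Continuous and Discrete Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known gradient dominance inequalities for the Linear Quadratic Regulator (LQR) require a positive definite closed-loop state covariance, and their constants vanish when it loses rank. We remove this requirement. Under stabilizability and detectability alone, we prove an explicit inequality at every stabilizing gain and for every initial covariance, with one proof for continuous and discrete time. Its constant is linear in the smallest *nonzero* eigenvalue of the optimal state covariance and is exact at the Riccati gain. On any compact neighborhood of that gain, we then determine the best constant at each value of the optimality gap, up to factors independent of the initial covariance. Finally, we show that compactness cannot be relaxed to boundedness, and that our constant decays with the best dimension-free exponent at the stability boundary. The proofs use the return-difference operator of the optimal loop in place of a convex lifting.

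## 1 Introduction

The Linear Quadratic Regulator (LQR) asks for an input that minimizes a quadratic cost along the trajectories of a linear system. Over an infinite horizon, a static feedback $u=Kx$ is optimal in both continuous and discrete time [1]. One may therefore search directly over the set $\mathcal K$ of stabilizing gains:

$$
J^\star=\min_{K\in\mathcal K}J(K). \tag{1}
$$

This problem is nonconvex. The convergence theory of gradient methods for it rests on *gradient dominance*, or the *Polyak–Łojasiewicz (PL) inequality*,

$$
\mu\,(J(K)-J^\star)\le\|\nabla J(K)\|_F^2. \tag{2}
$$

Inequality (2) was proved in discrete time by Fazel et al. [2] (see also [3]) and in continuous time in [4–7]. Cui, Jiang, and Sontag [8] obtained a global continuous-time version whose constant decreases with the gap. Watanabe and Zheng [9] recently treated both time models at once. Let $W$ be the initial covariance, $X_K$ the accumulated state covariance under $K$, and $X^\star$ its value at the Riccati gain $K^\star$. Their main result [9, Theorem 3] gives (2) with

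$$
\mu=\frac{\lambda_{\min}(R)\,\lambda_{\min}(X_K)^3}{\lambda_{\max}(X^\star)^2}, \tag{3}
$$

under the additional assumption that $K\in\mathcal K$ if and only if $X_K\succ0$.

These results, listed in Table 1, leave three questions. First, is nondegeneracy of $X_K$ needed? The proofs in [2, 9] invert $X_K$, and [2, Corollary 4] leaves stationary points with singular $X_K$ undecided. Second, how does the best constant depend on weakly excited directions? The smallest covariance eigenvalue enters cubically in (3) and quadratically in [2]. A constant linear in $\lambda_{\min}(W)$ appears in [10], but it needs $W\succ0$ and a hypothesis on the mismatch between $X_K$ and $X^\star$. Third, what happens to (2) near the stability boundary? For singular $W$, Liu [11] shows that the gradient flow can reach this boundary in finite time.

**Our contributions.** We answer these questions in both time models.

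First, we prove (2) with no assumption on $X_K$ (Theorem 1). The constant is the smallest nonzero eigenvalue $\lambda_{\min}^+(X^\star)$ times an explicit, positive, continuous function of $K$ that does not involve $W$. It is asymptotically attained at $K^\star$. Hence the LQR cost is uniformly gradient dominated on every compact subset of $\mathcal K$, even for a single initial state or a continuum of optimal gains.

Second, we give matching upper and lower bounds for the best constant at each gap $r=J(K)-J^\star$ on a compact neighborhood of $K^\star$ (Theorem 2). Up to factors independent of $W$, it is the smallest eigenvalue of $X^\star$ that is at least of order $r$. A weakly excited direction thus has no effect until the gap falls to its level.

Third, we show that these results reach their limit at the stability boundary (Theorem 3). Uniform gradient dominance can fail on a bounded subset of $\mathcal K$ even when $X^\star\succ0$. Also, the exponent with which our constant decays there cannot be lowered.

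| Result | Time model | Covariance hypothesis | Constant $\mu$ |
|---|---|---|---|
| Fazel et al. [2] | Discrete | $X_K\succ0$ | $\lambda_{\min}(R)\lambda_{\min}(X_K)^2/\lambda_{\max}(X^\star)$ |
| [4–6] | Continuous | $W\succ0$ | Uniform on sublevel sets |
| Cui et al. [8] | Continuous | $W\succ0$ | Depends on the gap |
| Watanabe and Zheng [7] | Continuous | $X_K\succ0$ | Uniform on compact sublevel sets |
| Watanabe and Zheng [9] | Both | $K\in\mathcal K\Leftrightarrow X_K\succ0$ | Formula (3) |
| Theorem 1 | Both | None | Linear in $\lambda^+_{\min}(X^\star)$, exact at $K^\star$ |
| Theorem 2 | Both | None | Two-sided bounds at each gap |

*Table 1: Covariance hypotheses in gradient dominance results for the LQR.*

**Notation and paper organization.** We write $\langle M,N\rangle=\operatorname{Tr}(M^{\mathsf T}N)$, and $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms. CT and DT stand for continuous and discrete time. A minimum or infimum over the empty set is $+\infty$.

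Section 2 sets up the problem, and Section 3 states the results. Sections 4 and 5 prove Theorems 1 and 2, and Section 6 concludes. The appendices contain the remaining proofs.

## 2 Problem formulation

### 2.1 Continuous-time and discrete-time LQR problems

In CT, let $\sigma$ be the time derivative and $\int$ the integral over $[0,\infty)$. In DT, let $\sigma$ be the forward shift and $\int$ the sum over $t=0,1,\dots$. The system and cost are

$$
\sigma x=Ax+Bu,\qquad \mathbb E\int\big(x^{\mathsf T}Qx+u^{\mathsf T}Ru\big),\qquad \mathbb E[x_0x_0^{\mathsf T}]=W,
$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. We use only the following standard assumption.

**Assumption 1.** We have $Q\succeq0$, $R\succ0$, and $0\ne W\succeq0$. The pair $(A,B)$ is stabilizable and $(Q^{1/2},A)$ is detectable.

### 2.2 LQR policy optimization

Let $A_K=A+BK$, and let $\mathcal K$ be the open set of gains for which $A_K$ is Hurwitz (CT) or Schur (DT). Put $\Phi_K(t)=\exp(A_Kt)$ in CT and $\Phi_K(t)=A_K^t$ in DT. For $K\in\mathcal K$, define

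$$
X_K=\int\Phi_KW\Phi_K^{\mathsf T},\qquad P_K=\int\Phi_K^{\mathsf T}(Q+K^{\mathsf T}RK)\Phi_K,\qquad J(K)=\langle P_K,W\rangle .
$$

These are smooth rational functions of $K$ on $\mathcal K$. Also set

$$
(E_K,R_K)=\begin{cases}(RK+B^{\mathsf T}P_K,\ R)&\text{(CT)},\\ (RK+B^{\mathsf T}P_KA_K,\ R+B^{\mathsf T}P_KB)&\text{(DT)}.\end{cases}
$$

For $K,K'\in\mathcal K$ and $D=K'-K$, subtracting the Lyapunov equations of $P_{K'}$ and $P_K$ gives the usual cost-difference identity (see, e.g., [2, 6]):

$$
P_{K'}-P_K=\int\Phi_{K'}^{\mathsf T}\big(D^{\mathsf T}E_K+E_K^{\mathsf T}D+D^{\mathsf T}R_KD\big)\Phi_{K'}. \tag{4}
$$

In particular, $\nabla J(K)=2E_KX_K$.

Under Assumption 1, the algebraic Riccati equation has a stabilizing solution $P^\star\succeq0$ [1]. The associated gain $K^\star\in\mathcal K$ does not depend on $W$ and satisfies $P_{K^\star}=P^\star$ and $E_{K^\star}=0$. Throughout the paper,

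$$
X^\star=X_{K^\star},\qquad \hat R=R_{K^\star}\succeq R,\qquad U=\hat R^{1/2},\qquad \Delta=U(K-K^\star).
$$

Applying (4) at $K^\star$ gives the completion of squares

$$
P_K-P^\star=\int\Phi_K^{\mathsf T}\Delta^{\mathsf T}\Delta\Phi_K,\qquad J(K)-J^\star=\operatorname{Tr}(\Delta X_K\Delta^{\mathsf T}). \tag{5}
$$

## 3 Gradient dominance for every initial covariance

We first state the pointwise inequality. We then identify the best constant on compact sets and discuss the stability boundary.

### 3.1 Gradient dominance without a covariance assumption

Define

$$
\beta=\big\|(zI-A_{K^\star})^{-1}BU^{-1}\big\|_{\mathcal H_\infty},\qquad \tau_K=1+\beta\|\Delta\|_2,\qquad \kappa_K=1+\beta\tau_K\|U^{-1}E_K\|_F .
$$

None of these depends on $W$. The functions $\tau_K$ and $\kappa_K$ are continuous on $\mathcal K$ and equal $1$ at $K^\star$.

**Theorem 1 (Unified gradient dominance for every covariance).** *Under Assumption 1, in both CT and DT,*

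$$
\max\{\mu_K,\mu_K'\}\,\big(J(K)-J^\star\big)\le\|\nabla J(K)\|_F^2\qquad\forall K\in\mathcal K, \tag{6}
$$

*where*

$$
\mu_K=\frac{4\,\lambda_{\min}(\hat R)\,\lambda^+_{\min}(X^\star)}{\tau_K^2\,\kappa_K^2}>0,\qquad
\mu_K'=\max\Big\{4,\ 2+\frac{\lambda_{\min}(X_K)}{\lambda_{\max}(X^\star)}\Big\}\frac{\lambda_{\min}(\hat R)\,\lambda_{\min}(X_K)^2}{\lambda_{\max}(X^\star)} .
$$

*Moreover, $\mu_K$ is exact at the Riccati gain:*

$$
\liminf_{K\to K^\star,\ J(K)>J^\star}\frac{\|\nabla J(K)\|_F^2}{J(K)-J^\star}=\mu_{K^\star}=4\lambda_{\min}(\hat R)\lambda^+_{\min}(X^\star). \tag{7}
$$

The main content is the constant $\mu_K$, which stays positive when $X_K$ or $X^\star$ is singular. The constant $\mu_K'$ is a routine tightening of the argument in [2]. We include it so that (6) is strictly stronger than both (3) and [2, Lemma 3] at every gain where their constants are positive.

**Corollary 1 (Uniform constant over a compact set).** *Suppose Assumption 1 holds. For every compact $\mathcal C\subset\mathcal K$ there is $c_{\mathcal C}>0$, independent of $W$, such that*

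$$
c_{\mathcal C}\,\lambda^+_{\min}(X^\star)\,\big(J(K)-J^\star\big)\le\|\nabla J(K)\|_F^2\qquad\forall K\in\mathcal C .
$$

*Every stationary point of $J$ is a global minimizer, and the minimizers are the gains $K\in\mathcal K$ with $(K-K^\star)X^\star=0$.*

*Proof.* The continuous function $\tau_K\kappa_K$ is bounded on $\mathcal C$, which gives the inequality. Stationary points are optimal because $\mu_K>0$. The description of the minimizers follows from the two inequalities of Lemma 1 below. ∎

This removes the additional assumption from [9, Corollary 1].

### 3.2 The best constant at each optimality gap

The number $\lambda^+_{\min}(X^\star)$ can collapse under a small perturbation of $W$. The next result shows that this matters only at correspondingly small gaps. For $r,\theta>0$, let

$$
\mu_{\mathcal C}(r)=\inf\Big\{\frac{\|\nabla J(K)\|_F^2}{r}\ :\ K\in\mathcal C,\ J(K)-J^\star=r\Big\},\qquad
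\Lambda(\theta)=\min\{\lambda\in\operatorname{spec}(X^\star):\lambda\ge\theta\}.
$$

**Theorem 2 (Two-sided bounds on the best constant).** *Suppose Assumption 1 holds, and let $\mathcal C\subset\mathcal K$ be compact with $K^\star$ in its interior. There is $c\ge1$, depending only on $(A,B,Q,R)$ and $\mathcal C$, such that for every $W$ and every $r>0$,*

$$
c^{-1}\Lambda(r/c)\ \le\ \mu_{\mathcal C}(r)\ \le\ c\,\Lambda(cr). \tag{8}
$$

This yields a convergence guarantee on a ball that does not shrink as $W$ degenerates.

**Corollary 2 (Gradient descent).** *Suppose Assumption 1 holds. Let $\rho>0$ satisfy $\beta\|U\|_2\rho\le1$ and $\mathcal B=\{K:\|K-K^\star\|_F\le\rho\}\subset\mathcal K$. There is $C$, independent of $W$, with the following property. If $K_0\in\mathcal B$ and $0<\eta\le1/(C\operatorname{Tr}W)$, then the iterates $K_{l+1}=K_l-\eta\nabla J(K_l)$ stay in $\mathcal B$ and*

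$$
J(K_l)-J^\star\le C\max_{\lambda\in\operatorname{spec}(X^\star)}\lambda\exp(-\eta\lambda l/C).
$$

The proof is in Appendix A.2. The convergence is linear for each $W$, and the gap is at most $C^2/(\eta l)$ regardless of the spectrum of $X^\star$. In view of the boundary collisions in [11], some restriction on $K_0$ is to be expected.

### 3.3 An example and a discussion of the stability boundary

**Example 1 (Non-unique optimal gains).** Take the CT data of [9, Example 3]:

$$
A=-\begin{bmatrix}2&0.5\\0.5&2\end{bmatrix},\quad B=\begin{bmatrix}1\\1\end{bmatrix},\quad Q=I_2,\quad R=1,\quad W=50\,\xi\xi^{\mathsf T},\quad \xi=\tfrac1{\sqrt2}\begin{bmatrix}1\\-1\end{bmatrix}.
$$

The problem decouples along $\xi$ and $B$. Thus $K^\star\xi=0$, $A_{K^\star}\xi=-\frac32\xi$, and $X^\star=\frac{50}3\xi\xi^{\mathsf T}$. Formula (3) vanishes at $K^\star$, whereas (7) gives the exact local constant $200/3$.

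If $W$ is replaced by $W+\varepsilon I$, then $X^\star$ gains an eigenvalue of order $\varepsilon$. At $K^\star$, formula (3) is of order $\varepsilon^3$ and the true constant is of order $\varepsilon$. By Theorem 2, the constant on a compact set stays bounded away from zero until the gap is of order $\varepsilon$. □

On a bounded subset of $\mathcal K$, the factor $\tau_K$ is bounded, but $E_K$ may blow up near the stability boundary. There $\mu_K$ is at least a constant multiple of $\lambda^+_{\min}(X^\star)(1+\|E_K\|_F)^{-2}$. To show that this loss is real, we use a chain of $n$ integrators (CT) or delays (DT):

$$
A=\begin{bmatrix}0&I_{n-1}\\0&0\end{bmatrix},\quad B=(0,\dots,0,1)^{\mathsf T},\quad Q=\operatorname{diag}(1,0,\dots,0),\quad R=1. \tag{9}
$$

This system is controllable and observable.

**Theorem 3 (Sharpness at the stability boundary).** *For the data (9), the following hold in both CT and DT, with limits taken as $\delta\downarrow0$.*

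1) *Let $n=3$. There are a fixed rank-one $W$ with $X^\star\succ0$ and a bounded family $K_\delta\in\mathcal K$ such that $\nabla J(K_\delta)\to0$ and $\liminf J(K_\delta)>J^\star$.*

2) *Let $n\ge3$ and $0\le\theta<2-\frac4{2n-3}$. There are a bounded family $K_\delta\in\mathcal K$ and a convergent family of rank-one covariances $W_\delta$ such that, with $W=W_\delta$, the matrix $X^\star$ has a positive definite limit and*

$$
\big(1+\|E_{K_\delta}\|_F\big)^{\theta}\,\frac{\|\nabla J(K_\delta)\|_F^2}{J(K_\delta)-J^\star}\longrightarrow0 .
$$

The proof is in Appendix B. By part 1, "compact" cannot be replaced by "bounded" in Corollary 1. It also shows that the global DT result [9, Corollary 2] does not extend from $W\succ0$ to $X^\star\succ0$. By part 2, Theorem 1 becomes false if $\kappa_K^2$ is replaced by $\kappa_K^\theta$ for any $\theta<2$. This remains so if one allows an extra factor depending on $(A,B,Q,R)$ and on a bound for $\|K\|_F$.

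## 4 A unified proof based on the return difference

We first derive Theorem 1 from a lower and an upper bound on the gap. We then prove both bounds by treating closed-loop trajectories as square-integrable signals.

### 4.1 Proof of Theorem 1 via two key inequalities

Combining quadratic growth with a first-order upper bound is the scheme of [9, Lemma 2]. The bounds there involve $X_K$ and $X_K^{-1}$. Ours involve neither.

**Lemma 1.** *Suppose Assumption 1 holds, and let $\Pi$ be the orthogonal projector onto the range of $X^\star$. For every $K\in\mathcal K$,*

$$
J(K)-J^\star\ \ge\ \tau_K^{-2}\operatorname{Tr}(\Delta X^\star\Delta^{\mathsf T}), \tag{10a}
$$

$$
J(K)-J^\star\ \le\ \tfrac12\kappa_K\,\|U^{-1}\nabla J(K)\|_F\,\|\Delta\Pi\|_F . \tag{10b}
$$

**Proof of Theorem 1.** Let $r=J(K)-J^\star$. Since $X^\star\succeq\lambda^+_{\min}(X^\star)\Pi$, inequality (10a) gives $\|\Delta\Pi\|_F^2\le\tau_K^2r/\lambda^+_{\min}(X^\star)$. Squaring (10b), we obtain

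$$
r^2\le\frac{\kappa_K^2\|\nabla J(K)\|_F^2}{4\lambda_{\min}(\hat R)}\cdot\frac{\tau_K^2\,r}{\lambda^+_{\min}(X^\star)} .
$$

Hence $\mu_Kr\le\|\nabla J(K)\|_F^2$. The bound with $\mu_K'$ is proved in Appendix A.1.

Continuity of $\mu_K$ gives "$\ge$" in (7). For the reverse inequality, let $w$ be a unit eigenvector of $\hat R$ for $\lambda_{\min}(\hat R)$, and $\xi$ a unit eigenvector of $X^\star$ for $\lambda^+_{\min}(X^\star)$. By (5), the Hessian of $J$ at $K^\star$ is the map $D\mapsto2\hat RDX^\star$. Along $K=K^\star+\varepsilon w\xi^{\mathsf T}$ we therefore have

$$
r=\tfrac14\mu_{K^\star}\varepsilon^2+O(\varepsilon^3),\qquad \nabla J(K)=\tfrac12\mu_{K^\star}\varepsilon\,w\xi^{\mathsf T}+O(\varepsilon^2).
$$

The ratio in (7) tends to $\mu_{K^\star}$ along this line. ∎

**Remark 1 (Local and nonlocal statements).** For $C^2$ functions, quadratic growth implies a PL inequality in some neighborhood of each minimizer [12]. Applied to (10a), that fact gives no control of the neighborhood as $W$ varies. Inequality (10b) is what makes the result explicit and valid on all of $\mathcal K$.

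### 4.2 An input–output reformulation

We use square-integrable matrix-valued signals with $n$ columns, and write

$$
[f,g]=\int fg^{\mathsf T},\qquad \langle f,g\rangle=\operatorname{Tr}[f,g],\qquad \|f\|^2=\langle f,f\rangle .
$$

The matrix $[f,g]$ is defined even when $f$ and $g$ have different numbers of rows. For any constant matrix $D$ of compatible size,

$$
\langle f,Dg\rangle=\langle[f,g],D\rangle,\qquad \|[f,g]\|_F\le\|f\|\,\|g\| . \tag{11}
$$

For $K\in\mathcal K$, let $\mathcal G_K$ map an input $w$ to the solution of $\sigma y=A_Ky+BU^{-1}w$ with $y(0)=0$. This operator is bounded. The operator $\mathcal G=\mathcal G_{K^\star}$ has norm $\beta$, because the $\mathcal H_\infty$ norm equals the induced norm on square-integrable signals [1]. Define

$$
T_K=I-\Delta\mathcal G,\qquad x=\Phi_KW^{1/2},\qquad x^\star=\Phi_{K^\star}W^{1/2},\qquad v=\Delta x,\qquad e=U^{-1}E_Kx .
$$

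Thus $[x,x]=X_K$, $[x^\star,x^\star]=X^\star$, and $\|T_K\|\le\tau_K$. The operator $T_K$ is the return difference obtained by closing $\Delta$ around the optimal loop, and it does not depend on $W$.

Return differences have been used in LQR theory since Kalman [13]. A frequency-domain argument for the optimality of LQR stationary points appears in [14].

**Lemma 2.** *For every $K\in\mathcal K$, in both CT and DT:*

1) *$J(K)-J^\star=\|v\|^2$ and $U^{-1}\nabla J(K)=2[e,x]$;*

2) *$x=x^\star+\mathcal Gv$ and $T_Kv=\Delta x^\star$;*

3) *$T_K$ has the bounded inverse $I+\Delta\mathcal G_K$, and its adjoint satisfies $T_K^*e=v$.*

*Proof.* Statement 1 restates (5) and $\nabla J(K)=2E_KX_K$.

Since $A_K=A_{K^\star}+BU^{-1}\Delta$, we have $\sigma x=A_{K^\star}x+BU^{-1}v$ and $x(0)=x^\star(0)$. Hence $x=x^\star+\mathcal Gv$. Multiplying by $\Delta$ gives $T_Kv=\Delta x^\star$.

The same splitting of $A_K$ gives $\mathcal G_K=\mathcal G(I+\Delta\mathcal G_K)$ and $\mathcal G=\mathcal G_K(I-\Delta\mathcal G)$. Thus $I+\Delta\mathcal G_K$ is a two-sided inverse of $T_K$.

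Let $j=0$ in CT and $j=1$ in DT. With $\int$ taken over $s$, the adjoint of $\mathcal G_K$ is

$$
(\mathcal G_K^*f)(t)=U^{-1}B^{\mathsf T}\int\Phi_K(s)^{\mathsf T}f(t+j+s).
$$

Take $f=\Delta^{\mathsf T}v$. Since $x(t+j+s)=\Phi_K(s)A_K^jx(t)$, identity (5) gives

$$
\mathcal G_K^*\Delta^{\mathsf T}v=U^{-1}B^{\mathsf T}(P_K-P^\star)A_K^j\,x .
$$

Subtracting $E_{K^\star}=0$ from the definition of $E_K$ gives $E_K=U\Delta+B^{\mathsf T}(P_K-P^\star)A_K^j$. Therefore $e=v+\mathcal G_K^*\Delta^{\mathsf T}v=(T_K^{-1})^*v$. ∎

### 4.3 Proof of Lemma 1

#### 4.3.1 The lower bound (10a)

By Lemma 2,

$$
\operatorname{Tr}(\Delta X^\star\Delta^{\mathsf T})=\|\Delta x^\star\|^2=\|T_Kv\|^2\le\tau_K^2\,(J(K)-J^\star). \qquad∎
$$

#### 4.3.2 The upper bound (10b)

The gradient is the correlation of $e$ with the current trajectory $x$. The gap, in contrast, is determined by the correlation of $e$ with the optimal trajectory $x^\star$. A similar mismatch between $X_K$ and $X^\star$ is handled by inverting $X_K$ in [2, 9] and by a hypothesis in [10]. Our main observation is that the two correlations differ by a term *quadratic* in $e$, and that the gradient controls this term.

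**Proposition 1 (Comparison of correlations).** *For every $K\in\mathcal K$,*

$$
J(K)-J^\star=\langle e,\Delta x^\star\rangle,\qquad \|[e,x^\star]\|_F\le\kappa_K\,\|[e,x]\|_F . \tag{12}
$$

*Proof.* By Lemma 2,

$$
\|v\|^2=\langle T_K^*e,v\rangle=\langle e,T_Kv\rangle=\langle e,\Delta x^\star\rangle .
$$

This is the first claim. Applying Cauchy–Schwarz to $\langle e,T_Kv\rangle$ also shows that $\|v\|\le\tau_K\|e\|$.

Next, $e$ is a constant matrix times $x$, so (11) gives

$$
\|e\|^2=\langle[e,x],U^{-1}E_K\rangle\le\|U^{-1}E_K\|_F\,\|[e,x]\|_F .
$$

Using $x-x^\star=\mathcal Gv$, we conclude that

$$
\|[e,x]-[e,x^\star]\|_F=\|[e,\mathcal Gv]\|_F\le\beta\|e\|\|v\|\le\beta\tau_K\|e\|^2\le(\kappa_K-1)\|[e,x]\|_F .
$$

The triangle inequality gives the second claim. ∎

**Proof of (10b).** We have $x^\star=\Pi x^\star$, because $\|(I-\Pi)x^\star\|^2=\operatorname{Tr}((I-\Pi)X^\star)=0$. By (11) and (12),

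$$
J(K)-J^\star=\langle[e,x^\star],\Delta\Pi\rangle\le\kappa_K\|[e,x]\|_F\|\Delta\Pi\|_F .
$$

Substituting $[e,x]=\frac12U^{-1}\nabla J(K)$ finishes the proof. ∎

## 5 Proof of Theorem 2 via truncation and projection

### 5.1 The lower bound

Let $K\in\mathcal C$ have gap $r>0$, and put

$$
\theta=\frac{r}{4\|T_K^{-1}\|^2\|\Delta\|_F^2}.
$$

Let $\Pi_\theta$ be the spectral projector of $X^\star$ for the eigenvalues that are at least $\theta$. Lemma 2 gives $\|e\|\le\|T_K^{-1}\|\sqrt r$, so

$$
\langle e,\Delta(I-\Pi_\theta)x^\star\rangle\le\|T_K^{-1}\|\sqrt r\cdot\sqrt\theta\,\|\Delta\|_F=r/2 .
$$

Subtracting this from the first identity in (12), we get

$$
r/2\le\langle[e,x^\star],\Delta\Pi_\theta\rangle\le\tfrac12\kappa_K\|U^{-1}\nabla J(K)\|_F\|\Delta\Pi_\theta\|_F .
$$

In particular, $\Pi_\theta\ne0$ and $\Lambda(\theta)$ is finite. Since $X^\star\succeq\Lambda(\theta)\Pi_\theta$, inequality (10a) gives $\Lambda(\theta)\|\Delta\Pi_\theta\|_F^2\le\tau_K^2r$. Therefore

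$$
\frac{\|\nabla J(K)\|_F^2}{r}\ge\frac{\lambda_{\min}(\hat R)}{\tau_K^2\kappa_K^2}\,\Lambda(\theta).
$$

The map $K\mapsto T_K$ is continuous in operator norm and takes invertible values, so $\|T_K^{-1}\|$ is bounded on $\mathcal C$. So are $\|\Delta\|_F$, $\tau_K$, and $\kappa_K$. None of these bounds involves $W$. Since $\Lambda$ is nondecreasing, the lower bound in (8) holds for all large enough $c$.

### 5.2 The upper bound

Moving from $K^\star$ along an eigenvector, as in Section 4.1, does not suffice here, because the error terms are not small relative to a small eigenvalue. We instead project such a point onto a sublevel set.

Let $f(\Delta)=J(K^\star+U^{-1}\Delta)-J^\star$, so that $\nabla f=U^{-1}\nabla J$. Choose $\rho>0$ such that $\beta\rho\le\frac18$ and every $\Delta$ with $\|\Delta\|_F\le\rho$ corresponds to a gain in $\mathcal C$. On this ball $\|T_K-I\|\le\frac18$, so Lemma 2 gives

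$$
\tfrac78\sqrt{f(\Delta)}\le\|\Delta x^\star\|\le\tfrac98\sqrt{f(\Delta)},\qquad \langle\nabla f(\Delta),\Delta\rangle=2\langle e,v\rangle\le\tfrac{16}7f(\Delta). \tag{13}
$$

Let $\lambda=\Lambda(16r/\rho^2)$, which we may assume finite, and put $\ell=\sqrt{r/\lambda}\le\rho/4$. Let $Z=w\xi^{\mathsf T}$, where $w$ is any unit vector and $\xi$ is a unit eigenvector of $X^\star$ for $\lambda$. Then $\|Zx^\star\|=\sqrt\lambda$, and $\|\Delta x^\star\|\ge\sqrt\lambda\,\langle\Delta,Z\rangle$ for all $\Delta$. By (13), the compact set

$$
\mathcal S=\{\Delta:\|\Delta\|_F\le\rho,\ f(\Delta)\le r\}
$$

contains $\frac78\ell Z$ and lies in the half-space $\langle\Delta,Z\rangle\le\frac98\ell$.

Let $\bar\Delta$ be a point of $\mathcal S$ nearest to $2\ell Z$, and set $V=2\ell Z-\bar\Delta$. These two properties of $\mathcal S$ give

$$
\|V\|_F\le\tfrac98\ell,\qquad \langle V,Z\rangle\ge\tfrac78\ell,\qquad \|\bar\Delta\|_F\le\tfrac{25}8\ell<\rho .
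$$

The ball constraint is inactive and $V\neq0$, so $f(\bar\Delta)=r$. By Theorem 1, $\nabla f(\bar\Delta)\ne0$. The first-order optimality condition for the projection then shows that $\nabla f(\bar\Delta)$ is a positive multiple of $V$. Moreover,

$$
\langle V,\bar\Delta\rangle=2\ell\langle V,Z\rangle-\|V\|_F^2\ge\tfrac{31}{64}\ell^2 .
$$

Together with (13), this yields

$$
\|\nabla f(\bar\Delta)\|_F=\frac{\|V\|_F\,\langle\nabla f(\bar\Delta),\bar\Delta\rangle}{\langle V,\bar\Delta\rangle}\le\frac{72}{31}\cdot\frac{16}{7}\cdot\frac r\ell\le6\sqrt{\lambda r}.
$$

Hence $\mu_{\mathcal C}(r)\le36\,\lambda_{\max}(\hat R)\,\Lambda(16r/\rho^2)$, which is the upper bound in (8) for all large enough $c$. ∎

## 6 Conclusion

Gradient dominance of the LQR cost needs no nondegeneracy of the state covariance in either time model. On compact neighborhoods of the Riccati gain, the best constant at each gap is set by the spectrum of the optimal covariance, up to factors independent of the initial covariance. On bounded sets uniformity can fail, and our constant has the best dimension-free exponent in $\|E_K\|_F$. We have not determined the best exponent in a fixed dimension, or the best dependence on $\|K\|_F$ for large gains.

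## References

[1] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[2] M. Fazel, R. Ge, S. M. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," ICML, 2018. arXiv:1801.05039.

[3] J. Bu, A. Mesbahi, M. Fazel, and M. Mesbahi, "LQR through the lens of first order methods: Discrete-time case," arXiv:1907.08921, 2019.

[4] H. Mohammadi, A. Zare, M. Soltanolkotabi, and M. R. Jovanović, "Global exponential convergence of gradient methods over the nonconvex landscape of the linear quadratic regulator," IEEE CDC, 2019.

[5] J. Bu, A. Mesbahi, and M. Mesbahi, "Policy gradient-based algorithms for continuous-time linear quadratic control," arXiv:2006.09178, 2020.

[6] I. Fatkhullin and B. Polyak, "Optimizing static linear feedback: Gradient method," *SIAM J. Control Optim.*, vol. 59, 2021.

[7] Y. Watanabe and Y. Zheng, "Revisiting strong duality, hidden convexity, and gradient dominance in the linear quadratic regulator," *SIAM J. Control Optim.*, vol. 64, 2026. arXiv:2503.10964.

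[8] L. Cui, Z.-P. Jiang, and E. D. Sontag, "Small-disturbance input-to-state stability of perturbed gradient flows: Applications to LQR problem," *Systems & Control Letters*, 2024.

[9] Y. Watanabe and Y. Zheng, "Gradient dominance in the linear quadratic regulator: A unified analysis for continuous-time and discrete-time systems," arXiv:2602.22577, 2026.

[10] S. Shakeri, P. Baranyi, and M. Mesbahi, "Hidden star-convexity in policy optimization for gain-scheduled LQR: Extended version," arXiv:2608.02493, 2026.

[11] K. Liu, "Boundary collisions and weak excitation in LQR policy-gradient flows," arXiv:2610.00297, 2026.

[12] Q. Rebjock and N. Boumal, "Fast convergence to non-isolated minima: Four equivalent conditions for $C^2$ functions," *Mathematical Programming*, 2024.

[13] R. E. Kalman, "When is a linear control system optimal?" *J. Basic Engineering*, vol. 86, 1964.

[14] H. Li, X. Li, Y.-H. Ni, and X. Zhang, "Policy optimization in the linear quadratic Gaussian problem: A frequency domain perspective," arXiv:2508.17252, 2025.

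# Appendix

Appendix A proves the bound with $\mu_K'$ and Corollary 2. Appendix B proves Theorem 3.

## A Technical proofs for Sections 3.1 and 3.2

### A.1 The constant $\mu_K'$ in Theorem 1

We may assume $X_K\succ0$ and $r=J(K)-J^\star>0$. Let $q=\operatorname{Tr}(\Delta X^\star\Delta^{\mathsf T})$. Apply (4) with $K'=K^\star$, as in [2, 10], and note that $R_K\succeq\hat R$ by (5). This gives

$$
r+q\le2\langle U^{-1}E_KX^\star,\Delta\rangle\le2\sqrt{q\,\lambda_{\max}(X^\star)}\,\|U^{-1}E_K\|_F\le\frac{\sqrt{q\,\lambda_{\max}(X^\star)}}{\sqrt{\lambda_{\min}(\hat R)}\,\lambda_{\min}(X_K)}\|\nabla J(K)\|_F .
$$

In particular $q>0$. Now square and divide by $q$. We have $(r+q)^2/q\ge r\max\{4,\,2+r/q\}$, and (5) gives $r/q\ge\lambda_{\min}(X_K)/\lambda_{\max}(X^\star)$. Hence $\mu_K'r\le\|\nabla J(K)\|_F^2$. ∎

### A.2 Proof of Corollary 2

For $K\in\mathcal B$ we have $\|I-T_K\|\le1$, so $\|e-v\|=\|(I-T_K^*)e\|\le\|e\|$. Expanding the square gives

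$$
\langle\nabla J(K),K-K^\star\rangle=2\langle e,v\rangle\ge\|v\|^2=J(K)-J^\star .
$$

Lemma 2 and (11) also give $\|\nabla J(K)\|_F\le2\|U\|_2\|T_K^{-1}\|\|v\|\sqrt{\operatorname{Tr}X_K}$. Both $X_K$ and $J$ are linear in $W$. By compactness, there is therefore $L$, independent of $W$, such that on $\mathcal B$

$$
\|\nabla J(K)\|_F^2\le L\operatorname{Tr}(W)\,(J(K)-J^\star),\qquad \|\nabla^2J(K)\|\le L\operatorname{Tr}W .
$$

Let $\eta\le1/(L\operatorname{Tr}W)$ and $r_l=J(K_l)-J^\star$. Then $\|K_{l+1}-K^\star\|_F^2\le\|K_l-K^\star\|_F^2-\eta r_l$, so the iterates stay in the convex set $\mathcal B$. The descent lemma gives $r_{l+1}\le r_l-\frac\eta2\|\nabla J(K_l)\|_F^2$.

Let $c$ be the constant of Theorem 2 for $\mathcal B$, and put $\zeta=\eta/(2c)$. Whenever $r_l>0$, the number $\Lambda(r_l/c)$ is finite and

$$
0\le r_{l+1}\le\big(1-\zeta\Lambda(r_l/c)\big)\,r_l . \tag{14}
$$

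We show by induction that

$$
r_l\le\psi_l:=9c\max_{\lambda\in\operatorname{spec}(X^\star)}\lambda\exp(-\zeta\lambda l).
$$

For $l=0$, either $r_0=0$ or $\Lambda(r_0/c)$ is finite. In both cases $r_0\le c\lambda_{\max}(X^\star)\le\psi_0$.

Suppose $r_l\le\psi_l$. If $r_l\le\psi_{l+1}$, we are done because $r_{l+1}\le r_l$. Otherwise, the eigenvalue $\lambda'=\Lambda(r_l/c)$ satisfies

$$
\lambda'\ge r_l/c>9\lambda'\exp(-\zeta\lambda'(l+1)),
$$

so $\zeta\lambda'(l+1)>2$. By (14), $\zeta\lambda'\le1$, and hence $\zeta\lambda'l>1$. The function $\lambda\mapsto\lambda\exp(-\zeta\lambda l)$ therefore decreases on $[\lambda',\infty)$, so the maximum in $\psi_l$ is attained at some $\lambda''\le\lambda'$. Then (14) gives $r_{l+1}\le\exp(-\zeta\lambda'')\psi_l\le\psi_{l+1}$.

The corollary follows with $C=\max\{L,9c\}$. ∎

## B Proof of Theorem 3

### B.1 A contour formula for the gradient

Let $\nu(z)=(1,z,\dots,z^{n-1})^{\mathsf T}$. Put $z(s)=s$ in CT and $z(s)=\frac{1+s}{1-s}$ in DT, so that $z(s)$ is a stable eigenvalue exactly when $\operatorname{Re}s<0$. Define an invertible real matrix $M$ and functions $g,h$ as follows.

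- In CT, $M=I$, $g(s)=(1+(-1)^ns^{2n})^{-1}$, and $h=2g$.
- In DT, $M\nu(s)=(1-s)^{n-1}\nu(z(s))$, $g(s)=2^{n-1}(1-s^2)^{-n}$, and $h=(1-s)g$.

In both cases $g$ and $h$ are holomorphic and have no zeros in $|s|<1$. We abbreviate $\frac1{2\pi i}\oint_{|s|=3/4}(\cdot)\,ds$ as $\oint(\cdot)$.

**Lemma 3.** *Consider the data (9). Let $b$ be a real monic polynomial of degree $n$ whose roots $s_i$ satisfy $\operatorname{Re}s_i<0$ and $|s_i|<3/4$. Let $K$ be the gain with closed-loop eigenvalues $z(s_i)$, and let $p$ be a real polynomial of degree less than $n$. If $W=x_0x_0^{\mathsf T}$ with*

$$
x_0=M\oint g(s)\frac{b(-s)p(s)}{b(s)}\nu(s), \tag{15}
$$

*then*

$$
\nabla J(K)^{\mathsf T}=k_b\,M\oint h(s)\frac{p(-s)p(s)}{b(s)}\nu(s), \tag{16}
$$

*where $k_b=1$ in CT and $k_b=b(1)$ in DT.*

*Proof.* By continuity we may assume that the roots are simple. Let $a$ be the characteristic polynomial of $A_K$, with roots $z_i=z(s_i)$. The companion structure gives

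$$
K\nu(z)=z^n-a(z),\qquad (zI-A_K)\nu(z)=a(z)B . \tag{17}
$$

Put $z^\dagger=-z$ and $\chi(z)=1$ in CT, and $z^\dagger=\chi(z)=1/z$ in DT. Let $\omega(z)=1+(zz^\dagger)^n$.

For any nonzero root $z$ of $a$, multiply the Lyapunov equation of $P_K$ by the eigenvector $\nu(z)$. Together with (17), this gives

$$
E_K\nu(z)=K\nu(z)+B^{\mathsf T}(z^\dagger I-A_K^{\mathsf T})^{-1}(Q+K^{\mathsf T}K)\nu(z)=\frac{\omega(z)}{a(z^\dagger)} . \tag{18}
$$

This identity holds for every stabilizing gain, whether or not its eigenvalues are simple.

For a real polynomial $q$ of degree less than $n$, set $c_i=q(z_i)/a'(z_i)$ and

$$
x_0=\sum_ic_i\frac{a(z_i^\dagger)}{\omega(z_i)}\nu(z_i). \tag{19}
$$

Let $\phi_i(t)=\exp(z_it)$ in CT and $\phi_i(t)=z_i^t$ in DT. By (18), $E_K\Phi_Kx_0=\sum_jc_j\phi_j$. Moreover,

$$
\int\phi_i\phi_j=\frac{\chi(z_i)}{z_i^\dagger-z_j},\qquad \sum_j\frac{c_j}{z_i^\dagger-z_j}=\frac{q(z_i^\dagger)}{a(z_i^\dagger)} .
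$$

Therefore

$$
\nabla J(K)^{\mathsf T}=2\int(\Phi_Kx_0)(E_K\Phi_Kx_0)=2\sum_ic_i\frac{\chi(z_i)\,q(z_i^\dagger)}{\omega(z_i)}\nu(z_i). \tag{20}
$$

Both (19) and (20) are sums of residues at the roots of $a$. In CT, $a=b$, and the choice $q=p$ gives (15) and (16).

In DT, $\omega=2$ and $a(z)=(z+1)^nb(s)/b(1)$, where $s=\frac{z-1}{z+1}$. Choose $q(z)=(z+1)^{n-1}p(s)$. The map $z\mapsto1/z$ corresponds to $s\mapsto-s$. Substituting $z=z(s)$ in the residues, with $z+1=2/(1-s)$ and $dz=2(1-s)^{-2}ds$, again gives (15) and (16). ∎

Both constructions below use the vector $\bar x=M\nu(-\frac12)$, which is a nonzero multiple of $\nu(z_0)$ for $z_0=z(-\frac12)$.

**Lemma 4.** *Let $W_\delta=y_\delta y_\delta^{\mathsf T}$, where $y_\delta$ converges to a nonzero multiple of $\bar x$. Let $K_\delta\in\mathcal K$ converge to a non-stabilizing gain. Then $X^\star$ has a positive definite limit and $\liminf\,(J(K_\delta)-J^\star)>0$.*

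*Proof.* Since $E_{K^\star}=0$ and $\omega(z_0)\ne0$, identity (18) shows that $z_0$ is not an eigenvalue of $A_{K^\star}$. By (17), the smallest $A_{K^\star}$-invariant subspace containing $\bar x$ then contains $B$, so it equals $\mathbb R^n$. Thus $(A_{K^\star},\bar x)$ is controllable, and the limit of $X^\star$ is positive definite. The limit of $K_\delta$ differs from $K^\star$ and $\tau_{K_\delta}$ is bounded, so (10a) gives the second claim. ∎

### B.2 Proof of part 1

For $(\delta,\gamma,\varepsilon)$ near $(0,\frac12,0)$, let

$$
d(s)=s^2+\delta s+\delta,\qquad b(s)=(s+\gamma)d(s),\qquad p(s)=(\gamma-s)(s+\varepsilon).
$$

Lemma 3 applies when $\delta>0$. It gives $x_0=M\oint\varphi\,\nu$, where

$$
\varphi(s)=g(s)\frac{(\gamma-s)^2(s+\varepsilon)}{s+\gamma}\Big(1-\frac{2\delta s}{d(s)}\Big).
$$

We choose $\gamma$ and $\varepsilon$ so that $x_0$ is a multiple of $\bar x$. This holds exactly when $\oint(s+\frac12)\varphi=0$ and $\oint(s+\frac12)(s+\gamma)\varphi=0$. In the second integral the holomorphic part contributes nothing. For $\delta>0$, the two conditions are therefore

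$$
F_1:=\oint\big(s+\tfrac12\big)\varphi=0,\qquad F_2:=\oint\frac{(s+\frac12)\,g(s)(\gamma-s)^2(s+\varepsilon)\,s}{d(s)}=0 .
$$

The functions $F_1,F_2$ are real analytic near $(0,\frac12,0)$. At $\delta=0$ they equal

$$
F_1=4\gamma^2\big(\tfrac12-\gamma\big)(\varepsilon-\gamma)\,g(-\gamma),\qquad F_2=\tfrac12g(0)\gamma^2\varepsilon .
$$

Both vanish at $(\gamma,\varepsilon)=(\frac12,0)$. Their Jacobian in $(\gamma,\varepsilon)$ at that point is $\operatorname{diag}\big(\frac12g(-\frac12),\frac18g(0)\big)$, which is invertible. The implicit function theorem gives solutions $\gamma(\delta)\to\frac12$ and $\varepsilon(\delta)\to0$. For these, $x_0=\alpha_\delta\bar x$ with $\alpha_\delta=\oint\varphi\to-\frac12g(-\frac12)\ne0$.

Let $K_\delta$ be the corresponding gain. Uniformly on $|s|=3/4$,

$$
\frac{p(-s)p(s)}{b(s)}=\frac{(\gamma-s)(\varepsilon^2-s^2)}{d(s)}\longrightarrow s-\tfrac12 .
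$$

The limit is holomorphic, so the gradient (16) tends to zero. Replacing $x_0x_0^{\mathsf T}$ by the fixed covariance $W=\bar x\bar x^{\mathsf T}$ divides the gradient by $\alpha_\delta^2$, so it still tends to zero.

Finally, $b\to(s+\frac12)s^2$, so $K_\delta$ converges to a non-stabilizing gain. Lemma 4 completes the proof. ∎

### B.3 Proof of part 2

Let $N=n-1\ge2$. We first find a real monic polynomial $p_1$ of degree $N-1$ and real numbers $c_0,c_1$ with

$$
p_1(s)p_1(-s)\equiv c_0+c_1s\pmod{(s+1)^N}. \tag{21}
$$

Let $\pi$ be the Taylor polynomial of degree $N-1$ of the square root at $1$. Its leading coefficient $\binom{1/2}{N-1}$ is nonzero. Since $\sqrt{s^2}=-s$ near $s=-1$, we have $\pi(s^2)\equiv-s\pmod{(s+1)^N}$.

Choose $c_1$ so that $-c_1\pi(s^2)$ has leading term $(-1)^{N-1}s^{2N-2}$. Then choose $c_0$ so large that $c_0-c_1\pi(s^2)$ is positive on the imaginary axis. This even polynomial equals $p_1(s)p_1(-s)$, where $p_1$ is monic and collects its roots in the left half-plane. This proves (21).

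Now apply Lemma 3 with

$$
b(s)=\big(s+\tfrac12\big)(s+\delta)^N,\qquad p(s)=\big(\tfrac12-s\big)\,\delta^{N-1}p_1(s/\delta),
$$

and call the resulting gain and covariance $K_\delta$ and $W_\delta$.

*The gap.* Uniformly on $|s|=3/4$,

$$
\frac{b(-s)p(s)}{b(s)}\longrightarrow(-1)^N\frac{(\frac12-s)^2s^{N-1}}{s+\frac12}.
$$

By (15), $x_0$ converges to a nonzero multiple of $\bar x$. The gains converge to a non-stabilizing gain. By Lemma 4, $X^\star$ has a positive definite limit and the gap stays bounded away from zero.

*The gradient.* By (21), the function $p(-s)p(s)/b(s)$ differs by a polynomial from

$$
\big(\tfrac12-s\big)\frac{c_0\delta^{2N-2}+c_1\delta^{2N-3}s}{(s+\delta)^N}.
$$

The polynomial does not contribute to (16). Hence $\|\nabla J(K_\delta)\|_F=O(\delta^{2N-3})$.

*The matrix $E_{K_\delta}$.* The matrices $A_{K_\delta}$ are bounded. They have the simple eigenvalue $z_0$ and the eigenvalue $z(-\delta)$ of multiplicity $N$. These eigenvalues stay apart, so the two spectral projectors are bounded.

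On the second spectral subspace, $A_{K_\delta}-z(-\delta)I$ is bounded and its $N$th power vanishes. In DT we also have $0<z(-\delta)\le\exp(-\delta)$. In both time models, it follows that

$$
\|\Phi_{K_\delta}(t)\|_2\le C(1+t)^{N-1}\exp(-\delta t),
$$

with $C$ independent of small $\delta$. Hence $\|P_{K_\delta}\|_F$ and $\|E_{K_\delta}\|_F$ are $O(\delta^{-(2N-1)})$.

Combining the three estimates gives

$$
\big(1+\|E_{K_\delta}\|_F\big)^\theta\,\frac{\|\nabla J(K_\delta)\|_F^2}{J(K_\delta)-J^\star}=O\big(\delta^{\,4N-6-\theta(2N-1)}\big).
$$

The exponent is positive exactly when $\theta<2-\frac4{2N-1}=2-\frac4{2n-3}$. ∎
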